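# ESTIMATING THE P-TH DERIVATIVE OF A REGRESSION FUNCTION THAT IS ROUGH IN THE OTHER STOCHASTIC REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $p$-th derivative of a regression function in one regressor is unchanged if we add a polynomial of degree less than $p$ in that regressor, with coefficients depending on the other regressors. We study the statistical cost of such a term when its coefficients have Hölder smoothness $\beta$ and the design density is unknown and merely bounded above and below. An explicit bound on the pointwise risk is obtained for every $p$ and $\beta$. Its exponent is shown to be minimax for $p\le4$ and $\beta\le1$, and in some further ranges. For the second derivative with $\beta\le1$ there are up to two regimes below the classical rate. For $p=5$, a very smooth derivative and small $\beta$, the bound is shown not to be minimax, and the exact exponent is left open.

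## 1. INTRODUCTION

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X\in[-1,1]$ and $Z\in[-1,1]^m$, $m\ge1$. Write $d=m+1$, let $f$ be the density of $W=(X,Z)$, and consider

$$Y=r(X,Z)+u,\qquad E(u\mid W)=0. \tag{1.1}$$

The parameter of interest is $\theta(r)=\partial_x^p r(0,0)$, $p\ge1$. Ahmad and Ullah (1989) estimate it by substituting the Nadaraya–Watson estimator for $r$ in

$$(2h)^{-p}\sum_{j=0}^p(-1)^j\binom pj\, r\big(x+(p-2j)h,\ z\big). \tag{1.2}$$

They assume that $r$ and $f$ have $p+1$ derivatives. If $r$ has smoothness $s>p$ in all its arguments, the best possible rate is $n^{-(s-p)/(2s+d)}$ (Stone, 1980).

Neither $\theta(r)$ nor (1.2) changes when we add to $r$ a function

$$a(x,z)=\sum_{j=0}^{p-1}a_j(z)x^j, \tag{1.3}$$

however irregular the $a_j$ are. For $p=2$, the level and slope of the response may then vary erratically with the controls while its curvature remains smooth. On a fixed product grid this term can be differenced away exactly. With stochastic regressors no two observations share a value of $z$, and the cancellation is lost. We ask how fast $\theta(r)$ can then be estimated.

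The answer depends on how groups of observations can be matched. Matching in $z$ makes the coefficients $a_j$ nearly equal within a group. Matching in $x$ reduces the weight that a divided difference gives to the remaining, poorly matched, members. For $p\ge2$ both devices matter, and their best combination changes as the $a_j$ become rougher.

The closest earlier work concerns a smooth treatment effect with a rough baseline, which is the analogue of $p=1$ for a binary $X$. Gao and Han (2020) obtained rates from matched pairs for smoothness at most one, and our formula for $p=1$, $\beta\le1$ has the same form as theirs. Kennedy, Balakrishnan, Robins and Wasserman (2024) treat smooth propensity scores, and Hou and Li (2026) study the role of design smoothness. Close pairs also govern variance estimation (Shen, Gao, Witten and Han, 2020). We borrow from Aronow and Lopatto (2026) the idea of correcting a close comparison by a local interpolant. Priors that couple the design with the regression function appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). We know of no earlier work giving the rates below Stone's for $p\ge2$, where pairs do not suffice.

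Section 2 states the results, and Section 3 proves them.

## 2. RESULTS

Fix $s>p$, $\beta>0$ and $B>1$. The ball $\mathcal H^s$ consists of the functions whose derivatives of order less than $s$ are bounded by $B$, those of the highest such order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. We impose the following conditions.

1. $r=g+a$, where $g\in\mathcal H^s$ and $a$ is as in (1.3) with every $a_j\in\mathcal H^\beta$.
2. $B^{-1}\le 2^df\le B$.
3. $E(u^2\mid W)\le1$.

Let $R_n$ be the minimax root mean squared error for $\theta(r)$ under conditions 1 to 3. We use the minimax linear estimator (see Donoho, 1994). It is $\hat\theta=\sum_i v_iY_i$, where $v$ minimizes

$$\sup_r\Big|\sum_iv_ir(W_i)-\theta(r)\Big|^2+\sum_iv_i^2, \tag{2.1}$$

the supremum being over the functions in condition 1. This estimator does not use $f$.

Put $\bar\beta=\min(\beta,1)$, $q=m/\bar\beta$ and, for $t\ge0$,

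$$\Psi(t)=\min\big(t,\lfloor p/2\rfloor\big)+q\sum_{i=1}^p\big(t-\lfloor i/2\rfloor\big)_+ . \tag{2.2}$$

Let $\beta_0=ms/(2s+d)$. If $\beta\ge\beta_0$, put $T=0$. Otherwise let $T\in(0,s)$ be the unique root of

$$\frac m\beta\,(s-T)=2s+d+\Psi(T). \tag{2.3}$$

In both cases put $\kappa=2s+d+\Psi(T)$.

**Theorem 1 (Upper Bound).** Under conditions 1 to 3, for all $p\ge1$ and $\beta>0$, the root mean squared error of $\hat\theta$ is at most $Cn^{-(s-p)/\kappa}$.

**Theorem 2 (Minimax Exponent).** Suppose that one of the following holds:

(i) $\beta\le1$ and $p\le4$; (ii) $\beta\le1$ and $T\le2$; (iii) $T\le1$; (iv) $p=1$.

Then

$$R_n=n^{-(s-p)/\kappa+o(1)}.$$

The lower bound already holds with standard normal errors independent of $W$.

For $p\ge2$, the inequalities $\beta>1$ and $T>1$ together force $m(s-3)>2s+2$. Hence, for $p\le4$, Theorem 2 covers every $\beta>0$ whenever $d\le3$ or $s\le3$.

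For the curvature, $p=2$, with $\beta\le1$, put $\beta_1=m(s-2)/(2s+d+1)$. Solving (2.3) gives

$$\kappa=\begin{cases}2s+d,&\beta\ge\beta_0,\\[1mm] q(3s+d+qs)/(2q+1),&\beta_1\le\beta\le\beta_0,\\[1mm] \{2s+d+1+q(2s-1)\}/3,&\beta\le\beta_1.\end{cases} \tag{2.4}$$

In the middle regime the useful triples contain two observations that are close in all regressors, and a third at the ordinary spacing in $z$. In the last regime the third must also be unusually close in $z$. With two regressors and $s=3$, the minimax exponent is

$$\frac18\quad\Big(\beta\ge\frac38\Big),\qquad \frac{\beta(2+\beta)}{3+11\beta}\quad\Big(\frac19\le\beta\le\frac38\Big),\qquad \frac{3\beta}{5+9\beta}\quad\Big(\beta\le\frac19\Big).$$

The loss arises because $f$ is unknown. If $f$ were known, one could average $Y_i/f(W_i)$ against a product kernel whose $x$-factor annihilates polynomials of degree less than $p$. This would give Stone's rate for all bounded $a_j$.

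Our last result shows that the restriction $p\le4$ in (i) cannot be dropped.

**Theorem 3 (A Faster Rate at Order Five).** Let $p=5$, $\beta\le1$ and $q(s-12)\ge2s+d+2$. Under conditions 1 to 3, the root mean squared error of $\hat\theta$ is at most $Cn^{-(s-5)/\kappa'}$, where $\kappa'=\kappa-(q-2)/6<\kappa$.

The gain comes from quadruples with $X_0+X_1\approx X_2+X_3$. We do not determine the minimax exponent outside cases (i) to (iv).

## 3. PROOFS

Throughout, $n$ is large, $c$ and $C$ are positive constants not depending on $n$, and distances in $\mathbb R^m$ are taken in the maximum norm. For numbers $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ we write

$$V_j=\sum_{1\le i<j}(\alpha_i-\alpha_j). \tag{3.1}$$

Thus $0=V_1\le V_2\le\cdots$. We first prove three lemmas. Lemma 1 serves the upper bounds, and Lemmas 2 and 3 the lower bound.

For Lemma 1, let $h=n^{-1/\kappa_*}$ for some $\kappa_*\ge2s+d$. By condition 2, we may couple the design so that it contains a homogeneous Poisson process of intensity $cn$, except with exponentially small probability.

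Choose an integer $K$ with the following property, which is available by Markov's inequality for polynomials. If the unit cube of dimension $1$ or $m$ is cut into subcubes of side $1/K$, every polynomial of degree at most $s+6$ oscillates on each subcube by at most a quarter of its maximum modulus.

Cut $[0,h]^m$ into $K^m$ subcubes, and cut these into congruent *cells* $Q$ of side $\ell\asymp n^{-1/m}$. In a cell, let $\zeta\in[0,1]^m$ be the rescaled $z$. List the Poisson points of $[-1,1]\times Q$ in random order.

Let $\mathcal G$ be the space of functions that are polynomials of degree less than $s$ on each box $[ih,(i+1)h)\times[0,h]^m$. Then $\dim\mathcal G\le C/h$. For $\phi\in\mathcal G$, derivatives at $x=0$ refer to the box $i=0$. Taylor expansion gives $\tilde g\in\mathcal G$ with $|g-\tilde g|\le Ch^s$ and $\theta(\tilde g)=\theta(r)$.

**Lemma 1 (Contrasts).** Suppose that each cell is declared *usable*, according to its own points, with probability at least $ch^{-2s}/(nh^m)$. Suppose that each usable cell carries a variable $U_Q$ and a linear combination $D_Qr$ of boundedly many values of $r$ at its points, with bounded coefficients.

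Assume that, conditionally on a $\sigma$-field that determines the usable cells, the $U_Q$ are independent and uniform on $[0,1]$. Assume also that this $\sigma$-field determines points $z_Q\in Q$ and linear maps $\phi\mapsto P_{Q,\phi}$ from $\mathcal G$ to the polynomials of degree at most $s+6$, such that

$$|D_Qr-P_{Q,\tilde g}(U_Q)|\le Ch^s,\qquad \max_{[0,1]}|P_{Q,\phi}|\ge ch^p\,|\partial_x^p\phi(0,z_Q)| \tag{3.2}$$

for all $r$ in condition 1 and all $\phi\in\mathcal G$. Then $\hat\theta$ has root mean squared error at most $Ch^{s-p}$.

*Proof.* We use a small-ball argument, as in Koltchinskii and Mendelson (2015). Except with probability $C\exp(-ch^{-2s})$, each subcube contains $N=\lfloor ch^{-2s}\rfloor$ usable cells. Keep exactly $N$ in each.

Given $\phi\in\mathcal G$, there is a subcube on which $|\partial_x^p\phi(0,z)|\ge|\theta(\phi)|/2$. For each cell, let $I_Q(\phi)$ be the first of the $K$ subintervals of $[0,1]$ whose midpoint maximizes $|P_{Q,\phi}|$ among the midpoints. On this interval $|P_{Q,\phi}|$ is at least half its maximum.

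The list $(I_Q(\phi))_Q$ is determined by the signs of $O(N)$ linear forms in $\phi$. It therefore takes at most $(CN)^{C/h}$ values. For a fixed value and a fixed subcube, at least $N/(2K)$ cells satisfy $U_Q\in I_Q$, except with probability $e^{-N/(8K)}$. Since $h^{-1}\log N=o(N)$, a union bound shows that, except with probability $Ce^{-cN}$,

$$\sum_QP_{Q,\phi}(U_Q)^2\ge cNh^{2p}\,\theta(\phi)^2\qquad\text{for all }\phi\in\mathcal G.$$

By duality there are numbers $v_Q$ with $\sum v_QP_{Q,\phi}(U_Q)=\theta(\phi)$ on $\mathcal G$ and $\sum v_Q^2\le CN^{-1}h^{-2p}$. Hence $\sum|v_Q|\le Ch^{-p}$. By (3.2), the weights of $\sum v_QD_Q$ make (2.1) at most $Ch^{2(s-p)}$.

The minimum of (2.1) bounds the conditional mean squared error of $\hat\theta$. On the exceptional event this minimum is still at most $B^2$, as $v=0$ shows. ∎

For the next two lemmas assume $T>0$, and put $h=n^{-1/\kappa}$. Then $\kappa\beta/m=s-T$ and $m>2\beta$. Fix an integer $M$, on which constants may depend. We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$.

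Consider tuples $w=(w_1,\dots,w_k)$, $k\le M$, of points $w_i=(x_i,\zeta_i)$ in the block $\mathbb B=[-1,1)\times[0,1)^m$. The *norm* of a function of $w$ will mean the infimum of $\sum_j|c_j|$ over its representations

$$\sum_jc_j\prod_{i\le k}\phi_{ji}(w_i),\qquad \phi_{ji}\text{ real and Borel},\quad|\phi_{ji}|\le1 .$$

This is the tensor algebra norm of Varopoulos (1967). It is submultiplicative and dominates the supremum. We use two elementary facts.

(N1) For maps $\iota,\iota'$ into a finite set, $1\{\iota(w_i)=\iota'(w_j)\}$ has norm at most one. To see this, attach independent random signs to the elements of the set and take expectations.

(N2) A fixed smooth periodic function, each of whose arguments is a sum of functions of single points, has bounded norm. This follows from its Fourier series.

Take a smooth $\varphi\ge0$, supported in $(-1,1)^m$, whose integer translates sum to one. Let $\lambda^*=\lceil\log_2n\rceil$ and define

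$$\psi_\iota(x,\zeta)=2^{-\lambda\beta}\,\varphi(2^\lambda\zeta-\mathbf v)\,(2^\lambda\zeta-\mathbf v)^\nu x^j,\qquad\iota=(\lambda,\mathbf v,\nu,j).$$

Here $0\le\lambda\le\lambda^*+3$, $\mathbf v\in\mathbb Z^m$ with $|\mathbf v|\le2^\lambda+2$, $\nu$ is a multi-index of order at most $d$, and $0\le j<p$.

The *slots* of a point $(x,\zeta)$ are the $O(\log n)$ indices with $\mathbf v-\lfloor2^\lambda\zeta\rfloor\in\{-1,0,1,2\}^m$. We denote them by $\iota(w_i,\sigma)$, where $\sigma$ ranges over a fixed set of labels. A *correction* is a vector-valued function

$$b(w)=\sum_{i,\sigma}\gamma_{i\sigma}(w)\,\mathbf e_{\iota(w_i,\sigma)}, \tag{3.3}$$

where the $\mathbf e_\iota$ are unit vectors and each $\gamma_{i\sigma}$ has norm $\lesssim h^{-T}$. Its value at a point is $\langle b(w),\psi\rangle=\sum_\iota b_\iota(w)\psi_\iota$.

Finally, fix a smooth $G$, supported in $[-1,1]$, with $|G|\le1$ and $G^{(p)}(0)\neq0$. Put $G_h(x)=G(x/h)$.

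**Lemma 2 (Interpolation).** In each case of Theorem 2, and for each $k\le M$, there is a correction such that, for independent uniform points of $\mathbb B$,

$$E\sum_{i\le k}\big\{G_h(x_i)-\langle b(w),\psi(w_i)\rangle\big\}^2\lesssim h^{1+\Psi(T)}. \tag{3.4}$$

*Proof.* **Step 1: types.** For each pair of points and each coordinate, record the largest $\lambda\le\lambda^*$ such that the two values lie in equal or adjacent dyadic intervals of length $2^{-\lambda}$. The list of records is the *type* of $w$. There are $\lesssim1$ types, and by (N1) their indicators have bounded norm. We may therefore treat one type at a time, with all functions multiplied by its indicator.

If some record equals $\lambda^*$, take $b=0$. Such types have probability $O(1/n)$, and $1/n\le h^{1+\Psi(T)}$. In any other type, a coordinate difference with record $\lambda$ has modulus between $2^{-\lambda-1}$ and $2^{1-\lambda}$. By (N2), the difference has norm at most $C2^{-\lambda}$ and its reciprocal has norm at most $C2^\lambda$. Let $\lambda_{ij}$ be the least record among the coordinates of $\zeta_i-\zeta_j$.

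Let $\chi_{\lambda,i}(\zeta)$ be the sum of $\varphi(2^\lambda\zeta-\mathbf v)$ over the $4^m$ values of $\mathbf v$ in the slots of $w_i$ at level $\lambda$. It equals one within distance $2^{-\lambda}$ of $\zeta_i$, and vanishes at distance $3\cdot2^{-\lambda}$ or more. Suppose that $P(x,y)$ has degree less than $p$ in $x$ and at most $d$ in $y$, with coefficients of norm $\lesssim h^{-T}2^{-\lambda\beta}$. Then

$$\chi_{\lambda,i}(\zeta)\,P\big(x,2^\lambda(\zeta-\zeta_i)\big) \tag{3.5}$$

is the value of a correction.

**Step 2: the case $\beta>1$.** Here $\Psi(T)=mT$ if $p=1$, and $\Psi(T)=(m+1)T$ if $p\ge2$ and $T\le1$.

Fix one point and call it $w_0$. We seek a correction equal to $G_h(x_0)$ at $w_0$ and to zero at the other points. When the construction fails we use zero instead. Summing over the choices of $w_0$ gives $b$.

Order the other points so that $\rho_j=2^{-\lambda_{0j}}$ is nondecreasing. Let $J=\min(d,k-1)$ and $\Pi=\prod_{j\le J}\rho_j$. Put $\rho=\rho_{J+1}$ if that point exists, and $\rho=1$ otherwise. Take $2^{-\lambda}=\rho/8$, so that $\chi_{\lambda,0}$ vanishes at $w_j$ for $j>J$.

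For $j\le J$, take the affine function of one coordinate of $\zeta$ that equals one at $w_0$ and zero at $w_j$, using a coordinate with record $\lambda_{0j}$. In the variable $2^\lambda(\zeta-\zeta_0)$ its coefficients have norm at most $C\rho/\rho_j$. Multiply these $J$ functions by $G_h(x_0)\chi_{\lambda,0}$. Since either $\rho=1$ or $J-1=m\ge\beta$, the product has the form (3.5) whenever $\Pi\ge h^T$.

For $p=1$, a type with $\Pi<h^T$, together with the event $|x_0|\le h$, has probability at most $Ch\Pi^m\le Ch^{1+mT}$. This proves (3.4).

For $p\ge2$, we may replace one factor by $(x-x_j)/(x_0-x_j)$. Let $\delta_j\asymp|x_0-x_j|$ be the dyadic value given by the type. The replacement succeeds if $\Pi\delta_j/\rho_j\ge h^T$. If all these choices fail, then $\Pi<h^T$ and $\delta_j<\rho_jh^T/\Pi$ for every $j\le J$. As $J\le m+1$, the relevant probability is at most

$$Ch\,\Pi^m\prod_{j\le J}\delta_j\le Ch\,\Pi^{m+1}(h^T/\Pi)^J\le Ch^{1+(m+1)T}.$$

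This proves (3.4) again.

**Step 3: clusters when $\beta\le1$.** On $[0,2]$ the function $\Psi$ is the same for all $p\ge4$, and a correction for $p=4$ is also one for larger $p$. So we may assume $p\le4$.

Split the set of values $\lambda_{ij}$ into maximal runs with successive gaps at most ten, and round each value down to the least member of its run. This changes the values by a bounded amount. The triangle inequality gives $\lambda_{ij}\ge\min(\lambda_{il},\lambda_{lj})-3$, so the rounded values satisfy this inequality without the $3$. Round the records of the $x$-differences in the same way. Using rounded values, define $t_{ij}\le T$ and $\alpha_{ij}\in[0,1]$ by

$$h^{T-t_{ij}}=2^{-\beta\lambda_{ij}},\qquad h^{\alpha_{ij}}=\max\big(h,\ 2^{-\text{record of }x_i-x_j}\big).$$

Then $t_{ij}\le\max(t_{il},t_{lj})$ and $\alpha_{ij}\ge\min(\alpha_{il},\alpha_{lj})$.

Think of $t_{ij}$ as the time at which $i$ and $j$ merge. The *clusters before time $t$* are the classes of the equivalence relation generated by $t_{ij}<t$. Let $t_0\le\dots\le t_{k-2}$ be the times of the $k-1$ mergers, with multiplicity, and put $t_j=T$ for $j\ge k-1$. We need three facts.

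(F1) The $\zeta$-part of the type has probability at most $Ch^{q\sum_{j<p}(T-t_j)}$. This follows by integrating along a spanning tree of the mergers.

(F2) Let $A$ be a cluster before time $t\le T$. Let $P(x)$ have degree less than $p$ and coefficients of norm $\lesssim h^{-t}$. Then some correction equals $P(x_i)$ for $i\in A$ and vanishes at the other points.

Indeed, if $A$ contains all the points, use (3.5) with $\lambda=0$. Otherwise take $\lambda$ three more than the largest unrounded $\lambda_{ij}$ with $i\in A$, $j\notin A$. The gap between runs makes $\chi_{\lambda,i}$ equal to one on $A$ and zero at the other points, and $h^{-T}2^{-\lambda\beta}\ge ch^{-t}$.

(F3) For a nonempty set $S$ of points, put

$$\Gamma_i(S)=\sum_{j\in S\setminus\{i\}}\alpha_{ij},\qquad\Gamma(S)=\max_{i\in S}\Gamma_i(S).$$

The divided difference $G_h[x_S]$ has norm at most $Ch^{-\Gamma(S)}$.

Suppose first that all $\alpha_{ij}$ in $S$ equal one. Then $G_h[x_S]=h^{1-|S|}G[x_S/h]$ vanishes unless every $|x_i|\le Ch$, and (N2) applies because $G[\,\cdot\,]$ is smooth. Otherwise choose $i,j\in S$ with $\alpha_{ij}$ least, and use

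$$G_h[x_S]=\big(G_h[x_{S\setminus\{i\}}]-G_h[x_{S\setminus\{j\}}]\big)/(x_j-x_i).$$

Induction gives (F3), since deleting a point lowers $\Gamma$ by at least $\alpha_{ij}$.

**Step 4: interpolation on one cluster.** Put $t^*=t_{p-1}$ and $\tau_i=\min(t^*,\min_{j\ne i}t_{ij})$. At most $p-1$ mergers occur before $t^*$, so each cluster $A$ before $t^*$ has at most $p$ points. We treat these clusters separately. On each we either interpolate $G_h$ exactly or use the zero correction.

In the manner of Fekete points, choose $S\subseteq A$ to maximize

$$t^*|S|-\sum_{\{i,j\}\subseteq S}\alpha_{ij}+\sum_{i\in A\setminus S}\tau_i. \tag{3.6}$$

Let $P$ interpolate $G_h$ at $x_S$, with $P=0$ if $S$ is empty. By Newton's formula and (F3), its coefficients have norm at most $Ch^{-\Gamma(S)}$. For $i\in A\setminus S$ and $S'=S\cup\{i\}$, the error

$$G_h(x_i)-P(x_i)=G_h[x_{S'}]\prod_{j\in S}(x_i-x_j)$$

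has norm at most $Ch^{\Gamma_i(S')-\Gamma(S')}$. Apply (F2) to $P$ on $A$, and to each error on its singleton. We obtain exact interpolation provided that

$$\Gamma(S)\le t^*\ \ (\text{if }S\neq\emptyset),\qquad\Gamma(S')\le\Gamma_i(S')+\tau_i\ \ \text{for all }i\in A\setminus S. \tag{3.7}$$

Compare (3.6) with its values after deleting, adding or exchanging one point. This gives

$$\Gamma_j(S)+\tau_j\le t^*\quad(j\in S),\qquad \Gamma_i(S')+\tau_i\ge\max\big(t^*,\ \Gamma_j(S')+\tau_j\big)\quad(j\in S').$$

If (3.7) fails, then $R=S$ or $R=S'$ is therefore a nonempty set with

$$\Gamma:=\Gamma(R)>t^*,\qquad\tau_j<\Gamma-\Gamma_j(R)\quad(j\in R). \tag{3.8}$$

Label $R$ as $\{0,\dots,k'\}$ so that $\Gamma_0(R)=\Gamma$ and $\alpha_j=\alpha_{0j}$ is nonincreasing. Put $\alpha_j=0$ for $j>k'$. The ultrametric inequality gives $\Gamma_j(R)\ge j\alpha_j+\sum_{i>j}\alpha_i$. By (3.8),

$$\tau_0<0,\qquad\tau_j<V_j\quad(1\le j\le k').$$

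For $j>k'$ we have $V_j=\Gamma>t^*$. Three points cannot all cease to be singletons without two mergers. Consequently

$$t_0<0,\qquad t_1<\alpha_1-\alpha_2\ \ (\text{if }p\ge2),\qquad t_{p-1}<\Gamma=\alpha_1+\dots+\alpha_{p-1}. \tag{3.9}$$

**Step 5: the probability of failure.** A failed cluster contributes to (3.4) only if one of its points has $|x_i|\le h$. Also $|x_j-x_0|\le Ch^{\alpha_j}$ for $j\in R$. These restrictions on the $x$'s have joint probability at most $Ch^{1+\Gamma}$.

Replace $t_1,\dots,t_{p-1}$ by their positive parts, and write $T_1=\min(T,1)$, $T_2=\min(T,2)$. By (F1) and $t_0<0$, it is enough to prove

$$q\sum_{j=1}^{p-1}t_j-\Gamma\ \le\ qpT-\Psi(T)=\begin{cases}0,&p=1,\\(q-1)T_1,&p=2,\\(2q-1)T_1,&p=3,\\2qT_1+(q-1)T_2,&p=4.\end{cases} \tag{3.10}$$

For $p=1$ this is immediate. For $p=2$, use $t_1\le\Gamma\le1$ and $t_1\le T$. For $p=3$, (3.9) gives $t_1+t_2\le2T_1$ and $\Gamma\ge(t_1+t_2)/2$.

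For $p=4$, since $\Gamma\ge t_3$, the left side of (3.10) is at most $(t_1+t_2)+(q-1)(t_1+t_2+t_3)$. As every $t_j\le T$, it suffices to show

$$t_1+t_2\le2,\qquad t_1+t_2+t_3\le4 .$$

If $t_2\le V_3=\alpha_1+\alpha_2-2\alpha_3$, then (3.9) bounds these sums by $2\alpha_1$ and $3\alpha_1+\alpha_2$. If $t_2\le1$, both inequalities follow from $t_1\le t_2$ and $t_1+t_3\le2\alpha_1+\alpha_3\le3$.

There remains the case $t_2>\max(1,V_3)$. Then $k'=3$ and $R=A$. All four points cease to be singletons before $t_2$, although at most two mergers occur before then. So they form two pairs, which are clusters before time $t_2>1$. By (F3), the line interpolating $G_h$ on either pair has coefficients of norm at most $Ch^{-1}$. By (F2) we can interpolate exactly after all, and this case contributes nothing. ∎

Averaging over orderings of the points, we may assume that the array $(\gamma_{i\sigma})$ in (3.3) is equivariant under permutations. Convexity preserves (3.4).

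The correction depends on the sample, whereas a regression function may not. The next lemma produces the same effect by correlating the design density with the coefficients of $a$.

**Lemma 3 (Priors).** Let $0<\epsilon,\delta<1$ and $M\ge12/\epsilon$. For each $k\le M$, let $\tilde b$ have the form (3.3), with an equivariant array of norm $\lesssim n^{-\epsilon/2}$. There are laws $\pi_0,\pi_1$ for a pair $(F,\xi)$ with the following properties.

(a) $F$ is a Borel function on $\mathbb B$ with $|\log F|\le\delta$, and $\xi=(\xi_\iota)$ satisfies $\max|\xi_\iota|\le\log n$.

(b) For $\omega=0,1$, define the finite measure $\mu_\omega^w(\cdot)=E_{\pi_\omega}\big[\prod_iF(w_i)\,1\{\xi\in\cdot\,\}\big]$. For every tuple of at most $M$ points, $\mu_0^w$ is within $n^{-3}$ in total variation of the translate of $\mu_1^w$ by $\tilde b(w)$.

*Proof.* Extend each point to $\hat w=(w,y)$, where $y$ has one real coordinate for each slot. Let $\Phi$ be the convex symmetric set of functions

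$$\phi_0(w)+\sum_\sigma\phi_\sigma(w)\,y_\sigma/\log n,\qquad|\phi_0|+\sum_\sigma|\phi_\sigma|\le1 .$$

Define the norm of a function of $\hat w_1,\dots,\hat w_k$ as before, but with factors from $\Phi$. Let $\mathcal E$ be the space of sequences $H=(H_k)_{1\le k\le M}$ of symmetric functions of finite norm, with the maximum of these norms. For a discrete signed measure $\Lambda$ on $\Phi'=\{\delta\phi/(2M):\phi\in\Phi\}$, put

$$(\mathcal M\Lambda)_k=\int\Big\{\prod_{i\le k}\big(1+\phi(\hat w_i)\big)-1\Big\}\,\Lambda(d\phi).$$

Clearly $\|\mathcal M\Lambda\|\le C\|\Lambda\|$.

Conversely, every $H\in\mathcal E$ equals $\mathcal M\Lambda$ for some $\Lambda$ with $\|\Lambda\|\le C\|H\|$. To see this, use Möbius inversion to write $H_k=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}H'_{|S|}(\hat w_S)$, with $\|H'\|\le C\|H\|$. By polarization, $H'_j$ is a combination of powers $\phi^{\otimes j}$, $\phi\in\Phi$, whose coefficients have absolute sum at most $C\|H\|$. Such a power contributes to $H_k$ the coefficient of $t^j$ in $\prod_{i\le k}(1+t\phi(\hat w_i))-1$. This coefficient is a linear combination, not depending on $k$, of the values of that polynomial at $M$ fixed points of $(0,\delta/(2M)]$. This gives $\Lambda$.

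Let $\mathcal S$ be the operator on $\mathcal E$ that adds to each $y_i$ the entries of $\tilde b(w)$ in the slots of $w_i$. By (N1), these entries have norm $\lesssim n^{-\epsilon/2}$. The members of $\Phi$ are affine in $y$, and $\Phi$ is stable under multiplication by functions of $w$ bounded by one. Expanding a product therefore gives $\|\mathcal S-I\|\lesssim n^{-\epsilon/2}$. Likewise, with $\tilde\gamma$ the array of $\tilde b$ and $\|\cdot\|_2$ the Euclidean norm,

$$H^{(0)}=-\sum_{i,\sigma}\tilde\gamma_{i\sigma}(w)\,y_{i\sigma}-\tfrac12\|\tilde b(w)\|_2^2$$

belongs to $\mathcal E$ and has norm $\lesssim n^{-\epsilon/2}$.

Recursively, write $H^{(j)}=\mathcal M\Lambda_j^+-\mathcal M\Lambda_j^-$ with positive measures of mass at most $C\|H^{(j)}\|$, and set $H^{(j+1)}=(\mathcal S-I)\mathcal M\Lambda_j^-$. The norms decrease geometrically. The positive measures $\Lambda_{(1)}=\sum_j\Lambda_j^+$ and $\Lambda_{(0)}=\sum_j\Lambda_j^-$ have mass at most $n^{-\epsilon/3}$, and

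$$\mathcal M\Lambda_{(1)}=\mathcal S\mathcal M\Lambda_{(0)}+H^{(0)}. \tag{3.11}$$

To define $\pi_\omega$, draw a standard normal vector $\xi$ and, independently, a Poisson process on $\Phi'$ with intensity $\Lambda_{(\omega)}$. Let $\xi[w]$ denote the entries of $\xi$ in the slots of $w$. Put

$$F(w)=\prod_\phi\big(1+\phi(w,\xi[w])\big),$$

the product being over the points of the process. If there are more than $M$ factors, or if $\max|\xi_\iota|>\log n$, reset $(F,\xi)$ to $(1,0)$. Then (a) holds.

Ignore the resetting for a moment. By the exponential formula for Poisson processes, on $\max|\xi_\iota|\le\log n$ the measure $\mu_\omega^w$ has density $\exp(\mathcal M\Lambda_{(\omega)})$, evaluated at $y_i=\xi[w_i]$, with respect to the standard normal law. At these arguments

$$H^{(0)}=-\langle\xi,\tilde b\rangle-\tfrac12\|\tilde b\|_2^2$$

is the logarithm of the ratio of the normal densities at $\xi+\tilde b$ and $\xi$. So (3.11) says that the Lebesgue density of $\mu_1^w$ at $\xi$ equals that of $\mu_0^w$ at $\xi+\tilde b$, whenever $\max|\xi_\iota|\le\log n-1$.

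Outcomes with more than $M$ factors have weighted mass at most $Cn^{-\epsilon(M+1)/3}=o(n^{-3})$. There are only polynomially many indices $\iota$, so the region $\max|\xi_\iota|>\log n-2$ has mass smaller than every power of $1/n$. This proves (b). ∎

We turn to the theorems.

**Proof of Theorem 1.** Take $h=n^{-1/\kappa}$ in Lemma 1. By the definition of $T$, we have $\ell^\beta h^T\le Ch^s$. Put

$$T_*=\min(T,\lfloor p/2\rfloor),\qquad\alpha_0=1,\qquad\alpha_j=\min\{1,(T_*-j+1)_+\}\quad(1\le j\le p).$$

Write $T_*=k+y$, with $k$ an integer and $0\le y<1$. Then $V_j=0$ for $j\le k$, $V_{k+1}=k(1-y)$, and $V_j=T_*$ for $j>k+1$. Hence $V_j\le T$ and

$$\sum_{j=1}^pV_j=k(p-k)+y(p-2k-1)=\sum_{i=1}^p\min(T,\lfloor i/2\rfloor).$$

It follows that

$$\sum_{j=1}^p\alpha_j+q\sum_{j=1}^p(T-V_j)=\Psi(T). \tag{3.12}$$

Let $\mathcal V$ be the span of the monomials $x^j\zeta^\nu$ with $j<p$ and $\nu$ of order less than $\beta$, and let $J=\dim\mathcal V$. Fix $J$ small boxes in $[-1,1]\times[0,1]^m$ around a unisolvent set. Interpolation from $\mathcal V$ at one point of each box is then uniformly bounded.

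Call a cell usable if it has exactly $p+1+J$ points, the last $J$ lie one in each box, and the first $p+1$ satisfy

$$X_j\in\frac{h^{\alpha_j}}{2p+1}\,[2j,\,2j+1]\quad(0\le j\le p),\qquad|\zeta_j-\zeta_0|^{\bar\beta}\le h^{T-V_j}\quad(1\le j\le p).$$

By (3.12), this has probability of order $h^{1+\Psi(T)}=h^{-2s}/(nh^m)$.

Let $\mathcal I$ denote interpolation at the last $J$ points, and let $L_1,\dots,L_p$ be the Lagrange polynomials for $X_1,\dots,X_p$. Define

$$D_Q\phi=(\phi-\mathcal I\phi)(W_0)-\sum_{j=1}^pL_j(X_0)\,(\phi-\mathcal I\phi)(W_j).$$

For $i<j$ we have $|X_j-X_i|\asymp h^{\alpha_j}$. Therefore $|L_j(X_0)|\le Ch^{V_j}$, and the coefficients of $D_Q$ are bounded.

The function $e=a-\mathcal Ia$ is a polynomial of degree less than $p$ in $x$. Subtracting from $a$ its Taylor polynomial in $z$, which $\mathcal I$ reproduces, shows that $|e(x,z)-e(x,z')|\le C\ell^\beta|\zeta-\zeta'|^{\bar\beta}$ in the cell. Hence

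$$|D_Qa|=\Big|\sum_jL_j(X_0)\{e(X_j,Z_0)-e(X_j,Z_j)\}\Big|\le C\sum_jh^{V_j}\ell^\beta h^{T-V_j}\le Ch^s .$$

Thus $|D_Qr-D_Q\tilde g|\le Ch^s$.

Condition on everything except the $X_0$ of each usable cell, and put $U_Q=(2p+1)X_0/h$ and $z_Q=Z_0$. For $\phi\in\mathcal G$, the quantity $D_Q\phi$ is $\phi(X_0,Z_0)$ minus a polynomial in $X_0$ of degree less than $p$. It is therefore a polynomial $P_{Q,\phi}(U_Q)$ whose $p$-th derivative at zero is $(2p+1)^{-p}h^p\partial_x^p\phi(0,Z_0)$. This gives (3.2), and Lemma 1 applies. ∎

**Proof of Theorem 2.** Only the lower bound remains. Take standard normal errors. Fix a smooth $G^\circ$ on $\mathbb R^m$, supported in $[-1,1]^m$, with $|G^\circ|\le1$ and $G^\circ(0)=1$. Let $h=n^{-1/\kappa}$.

If $T=0$, use the uniform design and compare $r=0$ with $r=ch^sG_h(x)G^\circ(z/h)$. The Kullback–Leibler divergence is bounded, and Stone's lower bound follows.

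Suppose $T>0$. Fix $0<\epsilon<1$ and $M\ge12/\epsilon$, and now put

$$\ell=n^{-(1+\epsilon)/m},\qquad\eta=h^sn^{-\epsilon},\qquad\eta_0=\ell^\beta(\log n)^{-3}.$$

Since $h^{s-T}=n^{-\beta/m}$ and $\beta<m/2$, we have $\eta h^{-T}/\eta_0\lesssim n^{-\epsilon/2}$. So Lemma 3 applies to $\tilde b=(\eta/\eta_0)b$, with $b$ from Lemma 2.

Use the blocks $[-1,1)\times\ell(\mathbf v+[-1,1)^m)$, $\mathbf v\in\mathbb Z^m$, that meet $\{|z|\le h\}$, and identify each affinely with $\mathbb B$. There are $O((h/\ell)^m)=O(n^{1+\epsilon})$ of them, and each point lies in at most $2^m$. Under hypothesis $\omega\in\{0,1\}$, give the blocks independent pairs $(F_{\mathbf v},\xi_{\mathbf v})$ with law $\pi_\omega$, and extend $F_{\mathbf v}$ by one outside its block. Set

$$F=\prod_{\mathbf v}F_{\mathbf v},\qquad f=F\Big/\!\int F,$$

$$r=G^\circ(z/h)\Big\{\omega\eta G_h(x)+\eta_0\sum_{\mathbf v}\varphi(z/\ell-\mathbf v)\,\langle\xi_{\mathbf v},\psi\rangle\Big\},$$

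where $\psi$ is evaluated in the coordinates of block $\mathbf v$.

For small $\delta$, condition 2 holds. The first term of $r$ lies in $\mathcal H^s$, because $\eta=o(h^s)$. The second has the form (1.3). Each of its $O(\log n)$ levels consists of boundedly overlapping bumps, and contributes $O(\eta_0\ell^{-\beta}\log n)$ to the Hölder norm of the $a_j$. So condition 1 holds for every draw. The parameter is $\theta(r)=\omega\eta h^{-p}G^{(p)}(0)$.

Tilt each product prior by the factor $(\int F)^n$ and renormalize. This does not change its support. The joint law of the parameters and the design is now proportional to the untilted prior times $\prod_{i\le n}F(W_i)$.

Let $w_{\mathbf v}$ be the tuple of design points in block $\mathbf v$. The marginal density of the design is proportional to the product of the masses of the measures $\mu_\omega^{w_{\mathbf v}}$. Given the design, the $\xi_{\mathbf v}$ are independent, with laws proportional to these measures.

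Under either hypothesis the design is a mixture of samples from bounded densities. The probability that some block has more than $M$ points is therefore $O(n^{1+\epsilon}n^{-\epsilon(M+1)})=o(1)$.

Outside this event, each mass lies in $[e^{-M\delta},e^{M\delta}]$. By Lemma 3(b), the ratio of the two design densities is a constant times $1+O(n^{\epsilon-2})$, uniformly. The constant is $1+o(1)$, since both laws give this set probability $1-o(1)$. Applying Lemma 3(b) to the conditional laws as well, we can couple the hypotheses so that, with probability $1-o(1)$, the designs coincide and

$$\xi_{\mathbf v}^{(0)}=\xi_{\mathbf v}^{(1)}+\tilde b(w_{\mathbf v})\qquad\text{for all }\mathbf v.$$

On this event,

$$\sum_{i\le n}\{r^{(1)}(W_i)-r^{(0)}(W_i)\}^2\le C\eta^2\sum_{\mathbf v}\ \sum_{W_i\in w_{\mathbf v}}\big\{G_h(X_i)-\langle b(w_{\mathbf v}),\psi(W_i)\rangle\big\}^2 .$$

By Lemma 2 and condition 2, the expectation of the right side on this event is

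$$\lesssim\eta^2\,(h/\ell)^m\sum_{k=1}^M(n\ell^m)^k\,h^{1+\Psi(T)}\lesssim\eta^2nh^{d+\Psi(T)}=n^{-2\epsilon}.$$

Since the errors are normal, the total variation distance between the two mixture laws of the data tends to zero. Hence

$$R_n\ge c\eta h^{-p}=cn^{-(s-p)/\kappa-\epsilon}.$$

As $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** For $t\ge2$ we have $\Psi(t)=2+q(5t-6)$. The hypothesis therefore says that $T\ge3$, and it implies $q>2$. Put $T'=s-\kappa'/q>3$. Direct substitution gives

$$\kappa'=2s+d+4+q(5T'-7).$$

Take $h=n^{-1/\kappa'}$ in Lemma 1, so that $\ell^\beta\asymp h^{s-T'}$.

Write $e_i=(X_i-X_0)/h$. Call a cell usable if it has exactly six points $W_0,\dots,W_5$ satisfying

$$X_0\in[0,\,0.1h],\quad e_2\in[0.1,\,0.2],\quad e_3\in[0.3,\,0.4],\quad|e_1-e_2-e_3|\le h,$$

$$X_4\in[0.4,\,0.5],\quad X_5\in[0.9,\,1],$$

$$|\zeta_1-\zeta_0|^\beta,\ |\zeta_3-\zeta_2|^\beta\le h^{T'},\qquad|\zeta_2-\zeta_0|^\beta\le h^{T'-1},\qquad|\zeta_4-\zeta_0|^\beta,\ |\zeta_5-\zeta_0|^\beta\le h^{T'-3}.$$

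This has probability of order $h^{5+q(5T'-7)}=h^{-2s}/(nh^m)$. Let $\Omega(x)=(x-X_4)(x-X_5)$ and

$$D_Qr=\sum_{i=0}^5c_ir(W_i),\qquad c_i=\frac{h^3\prod_{j\le3}\Omega(X_j)}{\prod_{j\ne i}(X_i-X_j)} .$$

These weights are proportional to those of a fifth divided difference, so they annihilate polynomials of degree at most four. We have $c_4,c_5=O(h^3)$ and

$$c_i=\frac{\Omega(0)^3}{\prod_{j\le3,\,j\ne i}(e_i-e_j)}+O(h),\qquad i\le3. \tag{3.13}$$

When $e_1=e_2+e_3$, the denominators for $i=2$ and $i=3$ are opposite. Hence $c_2+c_3=O(h)$.

Put $\Delta(x,z)=r(x,z)-r(x,Z_0)$. Both $r$ and $\partial_xr$ are $\beta$-Hölder in $z$. It follows that $\Delta(W_1)$, $\Delta(W_3)-\Delta(X_3,Z_2)$, $c_4\Delta(W_4)$ and $c_5\Delta(W_5)$ are all $O(h^s)$. The function $\Delta(\cdot,Z_2)$ and its derivative are $O(h^{s-1})$. Since $c_2+c_3=O(h)$ and $|X_2-X_3|\le h$,

$$c_2\Delta(X_2,Z_2)+c_3\Delta(X_3,Z_2)=O(h^s).$$

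Thus $\sum c_i\Delta(W_i)=O(h^s)$. As $\sum c_ia(X_i,Z_0)=0$, we obtain

$$D_Qr=\sum_ic_i\tilde g(X_i,Z_0)+O(h^s).$$

Condition on the $e_i$ for $i\le3$, on $X_4$ and $X_5$, and on all the $Z_i$. Put $U_Q=10X_0/h$ and $z_Q=Z_0$. The $c_i$ are polynomials in $X_0$ of degree at most six, and $X_0,\dots,X_3$ lie in $[0,h)$. So $P_{Q,\phi}(U_Q)=\sum_ic_i\phi(X_i,Z_0)$ is a polynomial of degree at most $s+6$, and the first part of (3.2) holds.

For the second part, subtract from $\phi(\cdot,Z_0)$ its linear interpolant at $X_4$ and $X_5$. Then subtract $\Omega$ times a quadratic, chosen so that the remaining polynomial $\pi$ on $[0,h)$ satisfies $\pi(0)=\pi'(0)=\pi''(0)=0$. Neither $P_{Q,\phi}$ nor the fifth derivative changes, and now $P_{Q,\phi}=\sum_{i\le3}c_i\pi(X_i)$.

By (3.13), this is $\Omega(0)^3$ times the third divided difference of $\pi(h\,\cdot)$ at the nodes $U_Q/10+e_i$, up to an error $O(h\max_{[0,h]}|\pi|)$. Viewed as a function of $U_Q$, that divided difference depends injectively on the polynomial $\pi(h\,\cdot)$, which has degree less than $s$ and vanishes to third order at zero. By compactness the injectivity is uniform in the $e_i$. Therefore

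$$\max_{[0,1]}|P_{Q,\phi}|\ge c\max_{[0,h]}|\pi|\ge ch^5|\partial_x^5\phi(0,Z_0)|,$$

and Lemma 1 completes the proof. ∎

## REFERENCES

Ahmad, I. A. and A. Ullah (1989), Nonparametric estimation of the p-th derivative of a regression function: stochastic regressors case, Research Report 8903, Department of Economics, University of Western Ontario.

Aronow, P. M. and P. Lopatto (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Donoho, D. L. (1994), Statistical estimation and optimal recovery, *Annals of Statistics* 22, 238–270.

Gao, Z. and Y. Han (2020), Minimax optimal nonparametric estimation of heterogeneous treatment effects, arXiv:2002.06471.

Hou, Y. and Z. Li (2026), Minimax rates for pointwise CATE estimation: the role of design smoothness, arXiv:2610.18623.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024), Minimax rates for heterogeneous causal effect estimation, *Annals of Statistics* 52, 793–816.

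Koltchinskii, V. and S. Mendelson (2015), Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices* 2015, 12991–13008.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), Semiparametric minimax rates, *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020), Optimal estimation of variance in nonparametric regression with random design, *Annals of Statistics* 48, 3589–3618.

Stone, C. J. (1980), Optimal rates of convergence for nonparametric estimators, *Annals of Statistics* 8, 1348–1360.

Varopoulos, N. Th. (1967), Tensor algebras and harmonic analysis, *Acta Mathematica* 119, 51–112.
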